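\documentclass[a4paper]{llncs}
\usepackage{lmodern,fullpage,amsmath,amssymb,enumitem}
\setlist[enumerate,1]{label=\alph*)}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\sur}{\textsf{SUR}}
\newcommand{\sz}{\mathrm{sz}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\den}{\mathrm{den}}
\newcommand{\one}{\mathbf{1}}

\title{Scheduling on related machines with arbitrary monotone Lipschitz unavailability rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on uniformly related machines, each of which has its own rule for becoming unavailable. A rule is known only through an oracle that approximates the time the machine needs for a given multiset of job sizes. We assume that this time is at least the processing time, that it is monotone, and that prolonging a job by $t$ time units delays the machine by at most $\Lambda t$, for a constant $\Lambda$. Adding a job, however small, may cause an arbitrary delay. We give a PTAS for this problem, with the number of machines part of the input. Thus, within this class of rules, an approximation scheme for one machine yields one for any number of machines with different speeds and different rules. The class contains cardinality dependent unavailability periods, time restrictions, and bounded deterioration with maintenance. We also prove that the oracle model admits no deterministic EPTAS, even for two identical machines.
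\end{abstract}

\section{Introduction}
A machine often has to stop because of the work it has been given. It may need service after every $k$ jobs, it may be allowed only $B$ jobs per unit of time, or it may slow down until it is repaired. Approximation schemes for such models have been designed one model at a time, for identical machines, and by exploiting the formula for the load. We show that no formula is needed. Three mild conditions on the load of a single machine suffice for a PTAS, even when the machines differ both in speed and in the rule they obey. We first fix notation, define the problem, and review earlier work.

\subsubsection{Notation.}
Throughout, $\eps\in(0,1/4]$ and $1/\eps$ is an integer. Logarithms without a base are binary, $y^+=\max\{y,0\}$, and $\one$ is the all-ones vector. Inequalities between vectors, including strict ones, are coordinatewise. Intervals of indices contain only integers, and $x(I)=\sum_{\gamma\in I}x_\gamma$. The sum of a multiset $S$ of sizes is $p(S)$.

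\subsubsection{Problem definition.}
There are $n$ jobs with rational sizes $p_j\geq0$, not all zero, and $m$ machines. Machine $i$ has a rational speed $v_i>0$ and a \emph{rule} $F_i$. The rule maps each finite multiset $S$ of sizes to a \emph{load} $F_i(S)\in[0,\infty]$, with $F_i(\emptyset)=0$. For a constant $\Lambda\geq1$ we require the following.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $F_i(S)\geq p(S)/v_i$.
\item Removing a job or decreasing its size does not increase the load.
\item Increasing the size of a job by $t$ increases the load by at most $\Lambda t/v_i$.
\end{enumerate}
The algorithm sees $F_i$ only through an oracle. Given $S$ and $\eps$, the oracle returns a value in $[F_i(S),(1+\eps)F_i(S)]$ of polynomial encoding length. A \emph{schedule} assigns each job to a machine, and its \emph{makespan} is the largest load. We seek a schedule of minimum makespan $\opt$. We call this problem \textsc{Scheduling with Unavailability Rules}, or \sur.

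Here are four families of rules. One instance may use different families on different machines.
\begin{enumerate}
\item \emph{Cardinality dependent unavailability.} Let $F_i(S)=p(S)/v_i+g_i(|S|)$, where $g_i$ is any non-decreasing function with $g_i(0)=0$, possibly taking the value $\infty$. The model of \cite{liao,JL} has unit speeds and $g_i(t)=U\lfloor (t-1)/k\rfloor$ for all $i$ and all $t\geq1$.
\item \emph{Time restrictions.} Every unit time interval meets at most $B_i\geq2$ jobs of machine $i$, and $F_i(S)$ is the length of a shortest such schedule. Condition (R3) holds with $\Lambda=1$, since we can postpone everything that follows the prolonged job. Computing $F_i$ is NP-hard, but the scheme of \cite{JLtime}, run on one machine, is an oracle.
\item \emph{Deterioration with maintenance} (see \cite{SR}). The $r$-th job since the last maintenance is slowed by a factor $\varphi_i(r)\in[1,\Lambda]$, non-decreasing in $r$. A maintenance of length $U_i$ may be inserted between any two jobs. The oracle tries every number of maintenance periods and matches large jobs with small factors.
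\item \emph{Deliveries.} The $r$-th job of machine $i$ cannot start before the $r$-th unit of some material reaches that machine. The oracle processes the jobs from largest to smallest.
\end{enumerate}
Condition (R3) cannot simply be dropped. For the rule that equals $p(S)$ when $p(S)\leq1$ and $\infty$ otherwise, deciding whether $\opt$ is finite is the bin packing problem.

\subsubsection{Definitions of approximation schemes.}
A polynomial time approximation scheme (PTAS) returns, for every fixed $\eps>0$, a schedule of makespan at most $(1+\eps)\opt$ in polynomial time. It is an efficient PTAS (EPTAS) if the degree of the polynomial does not depend on $\eps$. An oracle call counts as one step. If the oracle is implemented by a single machine PTAS, a PTAS in this model is therefore a PTAS in the ordinary sense.

\subsubsection{Related results.}
Unavailability after every $k$ jobs was introduced in \cite{liao}. Jaykrishnan and Levin \cite{JL}, whose paper is our starting point, gave an EPTAS for identical machines with common values of $k$ and $U$. In \cite{JLtime} they gave an EPTAS for time restrictions on identical machines with a common $B$. Both build on the EPTAS of Chen, Jansen, Luo and Zhang \cite{CJLZ} for identical machines with cardinality bounds. These schemes are faster than ours on the cases they cover. We know of no published approximation scheme for the models of \cite{JL,JLtime} with machine dependent parameters or with speeds.

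For related machines that are always available, Hochbaum and Shmoys \cite{HS} gave a PTAS and Jansen \cite{Jansen} an EPTAS. Kones and Levin \cite{KL} developed a general EPTAS framework, in which the load of a machine is still additive over its jobs. Loads given by an oracle have mainly been studied when they may depend on the identities of the jobs, as for submodular loads \cite{SF} and for symmetric norms on unrelated machines \cite{DLR}. These settings contain unrelated machines, so they have no PTAS unless P=NP \cite{LST}.

We borrow dual approximation and the sweep over speeds from \cite{HS}. Our main subroutine finds a path subject to many additive constraints. A constant number of constraints can be treated by rounding \cite{PY}. For logarithmically many, Chen, Li, Rabani and Zhang \cite{CLRZ} gave an approximate dynamic program that attains a constant factor in time $n^{O(\log\log n)}$. We need polynomial time and a long sequence of overlapping groups of constraints, so we prove the required statement in full. The proof replaces the two halves of a path one after the other, as in the recursive greedy algorithm of Chekuri and P\'al \cite{CP}. Its potential is a scalar version of the barrier used in \cite{BSS}.

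\subsubsection{Paper outline.}
Section~\ref{sec:ptas} presents our main result, a PTAS for \sur\ for every constant $\Lambda$ (Theorem~\ref{thm:main}). Section~\ref{sec:path} proves the lemma on paths that the scheme uses. Section~\ref{sec:lower} shows, with no complexity assumption, that the oracle model has no deterministic EPTAS (Theorem~\ref{thm:lower}). This lower bound concerns general rules, and does not exclude an EPTAS for a particular explicit rule.

\section{A PTAS for \sur}\label{sec:ptas}
\paragraph*{An overview of the scheme.}
A general rule can distinguish $\Theta(\log n)$ classes of small jobs, and it can be sensitive to the exact number of jobs. So small jobs can be neither merged nor added greedily. Instead, we give each machine a polynomial list of configurations, that is, multisets of slots. We must select one configuration per machine so that every job finds a slot. Enlarging the slots of an optimal schedule, without changing their number, creates a reserve in these covering constraints.

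We then sweep from fast machines to slow ones. A dynamic program that rounded its counts of slots after every machine would accumulate far more error than the reserve. Our states instead hold \emph{claims} about groups of slots, and a claim about a group stays fixed while the group is being assembled. The groups follow a dyadic decomposition, so that all claims in one state take $O(\log(nm))$ bits for fixed $\eps$. Finally, we find a path of states on which every claim is nearly true.

\subsection{Preprocessing}
\subsubsection{Guessing the makespan.}
For every $i$ and every $k\leq n$, query the load of $k$ jobs of size $p_{\min}$ on machine $i$. Let $T_0$ be the least value for which there are $k_1,\dots,k_m$ with $\sum_i k_i\geq n$ whose answers are all at most $T_0$. If $T_0=\infty$ then $\opt=\infty$, and any schedule is optimal. Otherwise, (R1)--(R3) give
\[
\max\{T_0/(1+\eps),\ p_{\max}/v_{\max}\}\ \leq\ \opt\ \leq\ T_0+\Lambda np_{\max}/v_{\min}.
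\]
Starting from the lower bound and multiplying repeatedly by $1+\eps$, we obtain polynomially many guesses $T$. One of them satisfies $\opt\leq T\leq(1+\eps)\opt$. Fix a guess, let $V_i=v_iT$, and choose the unit of size so that $\max_iV_i=1$. Every job now has size at most $1$.

\subsubsection{Classes of jobs and positions of machines.}
For every integer $\ell$ let $q_\ell=(1+\eps)^{-\ell}$. Put $\kappa=\lceil\log_{1+\eps}(1/\eps)\rceil+1$, and let $\Delta$ be the least power of two with $(1+\eps)^\Delta\geq2nm/\eps$. Then $\Delta\geq\kappa$ and $\Delta\geq\log(2nm)$. The \emph{position} $a_i\geq1$ of machine $i$ is the least $\ell$ with $q_\ell\leq\eps V_i$. It satisfies
\[
q_{a_i-\kappa}\geq V_i\qquad\text{and}\qquad q_{a_i+\Delta}\leq\eps V_i/n .
\]
Let $\ell^*=\max_ia_i+\Delta$, which is polynomial in the input length and $1/\eps$. The \emph{class} of job $j$ is the largest $\ell\leq\ell^*$ with $p_j\leq q_\ell$. Let $n_\beta$ be the number of jobs of class at most $\beta$.

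\subsubsection{Configurations.}
A \emph{slot} of class $\gamma$ has size $q_\gamma$. A \emph{configuration} $c$ of machine $i$ is a multiset of at most $n$ slots with classes in $[a_i-\kappa,a_i+\Delta]$. We write $c_\gamma$ for the number of its slots of class $\gamma$, $|c|$ for the number of all its slots, and $\sz(c)$ for their total size. For any vector $c$ indexed by classes, define
\[
N_\beta(c)=\sum_{\gamma\leq\beta}c_\gamma,\qquad R_\beta(c)=\sum_{\gamma>\beta}c_\gamma,\qquad \sigma_\beta(c)=\sum_{\gamma>\beta}4^{\beta-\gamma}c_\gamma .
\]
A \emph{selection} $(c^1,\dots,c^m)$ has one configuration for each machine. It is \emph{covering} if $\sum_iN_\beta(c^i)\geq n_\beta$ for all $\beta\in[0,\ell^*]$.

\begin{lemma}\label{lem:cover}
A covering selection yields, in polynomial time, a schedule in which the load of each machine $i$ is at most $F_i(c^i)$.
\end{lemma}
\begin{proof}
Sort the jobs and the slots by non-decreasing class. If the $t$-th job has class $\beta$, then $n_\beta\geq t$. Hence the $t$-th slot exists and has class at most $\beta$. Put the $t$-th job in the $t$-th slot, and apply (R2).
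\qed\end{proof}

\begin{lemma}\label{lem:lists}
For each machine $i$ we can compute a list $\mathcal C_i$ of $(1/\eps)^{O(\Delta)}$ configurations, each of load at most $(1+\eps)(1+8\Lambda\eps)T$, with the following property. If $\opt\leq T$, then some selection from the lists has exactly $n$ slots and satisfies
\begin{equation}\label{eq:reserve}
\sum_iN_\beta(c^i)\ \geq\ n_\beta+\sum_{i:\,a_i\leq\beta}\sigma_\beta(c^i)\qquad\text{for all }\beta\geq0 .
\end{equation}
\end{lemma}
\begin{proof}
Take a schedule of makespan at most $T$ and a machine $i$, and write $a=a_i$ and $V=V_i$. Suppose that the machine has $k$ jobs. By (R1) their total size is at most $V$. We enlarge them in three steps, keeping their number equal to $k$. Note that if $|c'|=|c|$ and $N_\ell(c')\geq N_\ell(c)$ for all $\ell$, then $c'$ arises from $c$ by enlarging slots by a total of
\begin{equation}\label{eq:growth}
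\sz(c')-\sz(c)=\eps\sum_\ell q_{\ell+1}\bigl(N_\ell(c')-N_\ell(c)\bigr).
\end{equation}

\paragraph*{Rounding the sizes.}
Replace each job of class $\ell$ by a slot of class $\min\{\ell,a+\Delta\}$. This adds at most $2\eps V$ and gives a configuration $c$. Write $N_\ell=N_\ell(c)$. Summed over all machines, the numbers $N_\beta$ are at least $n_\beta$.

\paragraph*{Rounding the counts.}
For $\ell\in[a-\kappa,a+\Delta)$ let $u_\ell=\lceil V/(\Delta q_\ell)\rceil$ and $t_\ell=\lceil N_\ell/u_\ell\rceil$. Let $c'$ be the configuration with $k$ slots whose prefix counts on this range are
\[
N'_\ell=\min\Bigl\{k,\ \max_{a-\kappa\leq j\leq\ell}u_jt_j\Bigr\}.
\]
Since $u_\ell$ and $N_\ell$ are non-decreasing, $N_\ell\leq N'_\ell\leq N_\ell+u_\ell-1$. By \eqref{eq:growth}, this step adds at most $(\kappa+\Delta)\eps V/\Delta\leq2\eps V$. Moreover, $\sum_\ell q_\ell N_\ell\leq\sz(c)(1+\eps)/\eps\leq2V/\eps$, and therefore $\sum_\ell t_\ell\leq2\Delta/\eps+2\Delta\leq3\Delta/\eps$.

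\paragraph*{Creating the reserve.}
Define $c''$ by its prefix counts. Outside $[a,a+\Delta)$ let $N''_\ell=N'_\ell$, and for $\ell=a+\Delta-1,\dots,a$ let $N''_\ell=\lceil(N'_\ell+N''_{\ell+1})/2\rceil$. Then $N'_\ell\leq N''_\ell\leq N''_{\ell+1}$. Put $s_\ell=N''_\ell-N'_\ell$. For $\ell\geq a$, the number $s_\ell$ is half, rounded up, of
\[
N''_{\ell+1}-N'_\ell=c'_{\ell+1}+s_{\ell+1}=c''_{\ell+1}+s_\ell .
\]
Hence $c''_{\ell+1}\leq s_\ell$ and $s_{\ell+1}\leq2s_\ell$. For $\beta\geq a$ this gives $\sigma_\beta(c'')\leq\sum_{t\geq1}4^{-t}2^{t-1}s_\beta\leq s_\beta$. So the configurations $c''$ satisfy \eqref{eq:reserve}.

This step adds $\eps X$, where $X=\sum_{\ell\geq a}q_{\ell+1}s_\ell$. From $2s_\ell\leq c'_{\ell+1}+s_{\ell+1}+1$ we get
\[
2X\leq\sz(c')+(1+\eps)X+q_a/\eps\leq3V+(1+\eps)X ,
\]
so $X\leq4V$. The three steps add at most $8\eps V$ in total, and (R3) gives $F_i(c'')\leq(1+8\Lambda\eps)T$.

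The configuration $c''$ is determined by $k\leq n$ and by at most $2\Delta$ non-negative integers $t_\ell$ of sum at most $3\Delta/\eps$. We enumerate these $(1/\eps)^{O(\Delta)}$ possibilities. We keep the configurations for which the oracle returns at most $(1+\eps)(1+8\Lambda\eps)T$.
\qed\end{proof}

When $\opt\leq T$, we fix a selection as in Lemma~\ref{lem:lists} and call it the \emph{reference selection}. The rules play no further role. It remains to find a covering selection from the lists.

\subsection{Reformulation}
For any selection and any $\beta\geq 0$ we have
\begin{equation}\label{eq:KZY}
\sum_iN_\beta(c^i)=K_\beta-Z_\beta+Y_\beta,
\end{equation}
where
\[
K_\beta=\sum_{i:\,a_i\leq\beta}|c^i|,\qquad Z_\beta=\sum_{i:\,a_i\leq\beta}R_\beta(c^i),\qquad Y_\beta=\sum_{i:\,\beta<a_i\leq\beta+\kappa}N_\beta(c^i).
\]
The sweep will treat $K_\beta$ and $Y_\beta$ exactly. The slots counted by $Z_\beta$ are those that contribute to the reserve in \eqref{eq:reserve}, so $Z_\beta$ need only be estimated. We split these slots into groups.

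\subsubsection{Packets.}
For an integer $b\geq1$ let $D(b)=\gcd(b,\Delta)$, $A_b=[b-D(b),b)$ and $\Gamma_b=[b,b+D(b))$. \emph{Packet} $b$ consists of the slots with class in $\Gamma_b$ on the machines with position in $A_b$. We call $D(b)$ its \emph{length}. For $\gamma\in\Gamma_b$ and $\beta\in A_b$ let
\[
x^b_\gamma=\sum_{i:\,a_i\in A_b}c^i_\gamma,\qquad J_{b\beta}=\sum_{i:\,a_i=\beta}c^i(\Gamma_b),\qquad W_{b\beta}=\sum_{\alpha\in A_b,\ \alpha\leq\beta}J_{b\alpha}.
\]
Thus $W_{b\beta}$ counts the slots of the packet on positions up to $\beta$. For each $\beta$ and each length, at most one packet has $\beta\in A_b$ and at most one has $\beta\in\Gamma_b$.

\begin{lemma}\label{lem:packets}
Every selection satisfies, for all $\beta\geq0$,
\begin{align*}
Z_\beta&=\sum_{b:\,\beta\in\Gamma_b}R_\beta(x^b)+\sum_{b:\,\beta\in A_b}W_{b\beta},\\
\sum_{i:\,a_i\leq\beta}\sigma_\beta(c^i)&\geq\sum_{b:\,\beta\in\Gamma_b}\sigma_\beta(x^b)+\sum_{b:\,\beta\in A_b}16^{-D(b)}W_{b\beta}.
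\end{align*}
\end{lemma}
\begin{proof}
Consider a slot of class $\gamma$ on a machine of position $a<\gamma$. The interval $(a,\gamma]$ contains at most one multiple of $\Delta$. Between two integers with the same value $D<\Delta$ lies one with a larger value. Hence $D(\cdot)$ has a unique maximizer on $(a,\gamma]$. The integers nearest to $b$ with value at least $D(b)$ are $b\pm D(b)$. So $b$ is this maximizer if and only if $a\in A_b$ and $\gamma\in\Gamma_b$, and the slot lies in exactly one packet.

Both left-hand sides are sums over the slots with $a\leq\beta<\gamma$. If $\beta\in\Gamma_b$, the slots of packet $b$ with this property are those with $\gamma>\beta$. If $\beta\in A_b$, they are those with $a\leq\beta$, and each of them has $\gamma-\beta<2D(b)$. Other packets contain no such slot.
\qed\end{proof}

\subsubsection{Sketches.}
We next describe all suffix sums of a packet, up to its share of the reserve, with few bits. A \emph{sketch} for an interval $\Gamma$ of classes consists of numbers $\tilde R_\beta$ for $\beta\in\Gamma$, and a non-empty list of triples $(I,\eta,t)$. Here $I\subseteq\Gamma$, $\eta>0$, and $t\geq0$ is an integer. A vector $x\in\mathbb Z_{\geq0}^\Gamma$ \emph{fits} the sketch if $t\leq x(I)/\eta\leq t+1$ for every triple. It \emph{nearly fits} if $t-1<x(I)/\eta<t+2$ for every triple.

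\begin{lemma}\label{lem:sketch}
Let $|\Gamma|=D\leq\Delta$. We can list $(2\Delta/D)^{O(D)}$ sketches, each with at most $D$ triples and with $\prod(t+2)\leq2^{O(D)}$, such that the following hold.
\begin{enumerate}
\item If $x$ nearly fits a listed sketch, then $R_\beta(x)\leq\tilde R_\beta$ for all $\beta\in\Gamma$.
\item Every $x$ with $x(\Gamma)\leq n$ fits a listed sketch with $\tilde R_\beta\leq R_\beta(x)+\sigma_\beta(x)$ for all $\beta\in\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $\Gamma=[1,D]$. Enumerate an index $z\in\Gamma$ and powers of two $\tau_1,\dots,\tau_{z-1}$ between $4^{-D-2}$ and $n$ with $\tau_{\beta+1}\leq4\tau_\beta$. The integers $2\beta-\log\tau_\beta$ are non-decreasing and lie in a range of length $O(\Delta)$. So there are $(2\Delta/D)^{O(D)}$ choices. Fix one.

\paragraph*{Choosing the intervals.}
Place the points $1,\dots,z$ on a line, with distance $g_\beta=64\tau_\beta$ between $\beta$ and $\beta+1$. Give each point $\beta<z$ the value $\tau_\beta$. Repeat the following round until only $z$ remains. List, from left to right, the remaining points other than $z$ that have the largest value. Halve the values of the second, fourth, \dots\ points of this list, and delete the first, third, \dots\ points.

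When $\beta$ is deleted, let $\eta_\beta$ be its value, let $\pi(\beta)$ be a nearest remaining point, and let $G_\beta$ be the distance to it. Points deleted in one round are not neighbours, and after the round all remaining values are at most $\eta_\beta/2$. Therefore
\begin{equation}\label{eq:chain}
\pi(\beta)=z\qquad\text{or}\qquad\eta_{\pi(\beta)}\leq\eta_\beta/2 .
\end{equation}

There are no more halvings than deletions, so $\prod\eta_\beta\geq2^{-D}\prod\tau_\beta$. Now follow the product of the distances between consecutive remaining points. It starts at $\prod g_\beta$ and ends at $1$. Deleting a point $\beta$ at distances $g$ and $g'$ from its neighbours multiplies it by $(g+g')/(gg')\leq2/G_\beta$. Deleting the leftmost point multiplies it by $1/G_\beta$. Hence $\prod G_\beta\leq2^D\prod g_\beta$, and so $\prod(G_\beta/\eta_\beta)\leq256^D$. Each factor $G_\beta/\eta_\beta$ is at least $1$, because the original distances next to $\beta$ are at least $\tau_\beta$.

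\paragraph*{Defining the sketches.}
Let $I_\beta=(\min\{\beta,\pi(\beta)\},\max\{\beta,\pi(\beta)\}]$. For every choice of integers $0\leq t_\beta\leq G_\beta/\eta_\beta$ we list one sketch. Its triples are $(I_\beta,\eta_\beta,t_\beta)$ for $\beta<z$, together with $((z,D],1/2,0)$. Both the number of choices and $\prod(t+2)$ are $2^{O(D)}$. Put $\hat R_z=0$ and $\hat R_\beta=\hat R_{\pi(\beta)}\pm\eta_\beta t_\beta$, with the plus sign when $\pi(\beta)>\beta$. Let $\tilde R_\beta=\hat R_\beta+4\eta_\beta$ for $\beta<z$, and $\tilde R_\beta=0$ for $\beta\geq z$.

Suppose that $x$ nearly fits. The last triple and integrality give $R_z(x)=0$. For $\beta<z$ we have $R_\beta(x)=R_{\pi(\beta)}(x)\pm x(I_\beta)$ and $|x(I_\beta)-\eta_\beta t_\beta|<2\eta_\beta$. Summing along $\beta,\pi(\beta),\dots$ and using \eqref{eq:chain}, we get
\begin{equation}\label{eq:esterr}
|R_\beta(x)-\hat R_\beta|<4\eta_\beta .
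\end{equation}
This proves a).

For b), let $z$ be the least index in $\Gamma$ with $R_z(x)=0$. For $\beta<z$ we have $4^{-D}\leq\sigma_\beta(x)\leq n$, and we let $\tau_\beta$ be the largest power of two not exceeding $\sigma_\beta(x)/8$. The identity $4\sigma_\beta(x)=x_{\beta+1}+\sigma_{\beta+1}(x)$ gives $\tau_{\beta+1}\leq4\tau_\beta$ and $x_{\beta+1}\leq g_\beta$. So $x(I_\beta)\leq G_\beta$, and $x$ fits the listed sketch with $t_\beta=\lfloor x(I_\beta)/\eta_\beta\rfloor$. By \eqref{eq:esterr}, $\tilde R_\beta\leq R_\beta(x)+8\eta_\beta\leq R_\beta(x)+\sigma_\beta(x)$ for $\beta<z$.
\qed\end{proof}

\subsection{The state graph}
\subsubsection{Paths with tests.}
We first state the subroutine. Let $G$ be an acyclic directed graph on $\nu\geq2$ vertices, with parallel arcs allowed. A \emph{test} $B$ of dimension $d_B\geq1$ has the following components.
\begin{enumerate}
\item A \emph{region} $X_B$. This is a set of vertices such that every path with both ends in $X_B$ lies entirely in $X_B$.
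\item A \emph{weight} $w_B(e)\in\mathbb Q^{d_B}$ for each arc $e$, which is zero unless both ends of $e$ are in $X_B$.
\item A \emph{threshold} $t_B\in\mathbb Z^{d_B}$, and integer \emph{ranges} $M_{B\ell}\geq\max\{2,|t_{B\ell}|\}$ for $\ell\in[1,d_B]$.
\end{enumerate}
Let $w_B(P)$ be the total weight of a path $P$, and let $\|y\|_B=\frac1{d_B}\sum_\ell|y_\ell|/M_{B\ell}$. A path \emph{meets} $B$ if it visits $X_B$. It \emph{passes} $B$ if $w_B(P)\geq t_B$, and \emph{nearly passes} $B$ if $w_B(P)>t_B-\one$. A \emph{witness} is a path that passes every test it meets and satisfies
\begin{equation}\label{eq:witness}
\sum_B\sum_{e\in P}\|w_B(e)\|_B\leq1 .
\end{equation}

\begin{lemma}\label{lem:path}
Suppose that every vertex lies in the regions of at most $k$ tests, and that the product of all the ranges of these tests is at most $\mathcal M$. There is an algorithm that, given two vertices, either returns a path from the first to the second that nearly passes every test it meets, or correctly reports that no such path is a witness. Its running time is polynomial in the input length, $\mathcal M$, and $(3+\log\nu)^k$.
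\end{lemma}
The proof is in Section~\ref{sec:path}. What matters is that $\mathcal M$ involves only the tests present at one vertex. We now build the graph to which the lemma is applied.

\subsubsection{States.}
The graph has \emph{stages} $\beta=0,1,\dots,\beta^*$, where $\beta^*$ is the least integer above $\ell^*+\kappa$ such that $\Delta$ divides $\beta^*+1$. If $m_\beta$ machines have position $\beta$, then stage $\beta$ has layers $0,\dots,m_\beta$. For each length $D$ let $\xi_D=16^{-D}/(4D)$, and let $\mathcal G_D$ be the set of numbers $\xi_D(1+\xi_D)^t$, with $t\in\mathbb Z_{\geq0}$, that are at most $2n$. The vertices of a layer of stage $\beta$ are all the \emph{states} with the following components.
\begin{enumerate}
\item For every $b$ with $\beta\in A_b\cup\Gamma_b$, a sketch for $\Gamma_b$ from Lemma~\ref{lem:sketch}, with numbers $\tilde R^b_\gamma$.
\item For every $b$ with $\beta\in A_b$, two numbers $\tilde W_{b,\beta-1}\leq\tilde W_{b\beta}$ from $\mathcal G_{D(b)}$. If $\beta=\min A_b$, the first equals $\xi_{D(b)}$.
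\item A counter $K\in[0,n]$ of the slots selected so far.
\item Integer \emph{debts} $\omega_{\beta-\kappa},\dots,\omega_{\beta-1}\in[0,n]$.
\end{enumerate}
The components in a) and b) are the \emph{claims}. They determine the estimate
\[
\tilde Z_\beta=\sum_{b:\,\beta\in\Gamma_b}\tilde R^b_\beta+\sum_{b:\,\beta\in A_b}\tilde W_{b\beta}.
\]

\subsubsection{Arcs.}
Let $i$ be the $r$-th machine of position $\beta$. For each $c\in\mathcal C_i$ there are \emph{machine arcs} labelled $c$ from layer $r-1$ to layer $r$. Such an arc keeps the claims, adds $|c|$ to $K$, and replaces each debt $\omega_\ell$ by $(\omega_\ell-N_\ell(c))^+$.

\emph{Stage arcs} lead from the last layer of stage $\beta$ to the first layer of stage $\beta+1$. They leave only states with $\omega_{\beta-\kappa}=0$. They keep $K$ and every claim and debt that occurs in both stages, and they set
\[
\omega_\beta=\bigl(n_\beta+\lfloor\tilde Z_\beta\rfloor-K\bigr)^+ .
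\]
There is one such arc for each choice of the new claims. An arc of either kind is omitted if $K$ or a debt would exceed $n$.

A \emph{complete path} starts in the first layer of stage $0$, with $K$ and all debts equal to zero, and ends in the last layer of stage $\beta^*$. Its labels form a selection.

\subsubsection{Tests.}
The arcs do not check the claims, and we use two kinds of tests for this purpose. Only machine arcs inside the region of a test have non-zero weights. Below, $D=D(b)$, and $c$ is the label of the arc.

There is a \emph{sketch test} for each packet $b\leq\beta^*+1$ and each listed sketch for $\Gamma_b$. Its region consists of the states in the stages of $A_b$ that hold this sketch for $b$. Each triple $(I,\eta,t)$ gives two coordinates. One has weight $c(I)/\eta$ and threshold $t$, and the other has weight $-c(I)/\eta$ and threshold $-t-1$. Both have range $4(\Delta/D)^2(t+2)$. A complete path that meets this test passes it if and only if $x^b$ fits the sketch. It nearly passes if and only if $x^b$ nearly fits.

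There is a \emph{count test} for each such $b$, each $\beta\in A_b$, and each pair $y\leq y'$ in $\mathcal G_D$. Its region consists of the states of stage $\beta$ with $\tilde W_{b,\beta-1}=y$ and $\tilde W_{b\beta}=y'$. Let $\eta=\xi_Dy'/4$. The test has one coordinate, with weight $-c(\Gamma_b)/\eta$, threshold $1-\lfloor(y'-y)/\eta\rfloor$, and range $8\Delta^2/\xi_D$. A complete path that meets this test passes it if $J_{b\beta}\leq y'-y-2\eta$. It nearly passes only if $J_{b\beta}<y'-y$.

These sets are valid regions, because arcs preserve a claim as long as it is part of the state. A \emph{window} is the subgraph induced by the stages $[j\Delta,(j+1)\Delta)$ for some $j$. Every region lies within one window.

\begin{lemma}\label{lem:size}
A window has $\nu\leq2^{O(\Delta)}(n+1)^{\kappa+1}$ vertices. It satisfies the hypothesis of Lemma~\ref{lem:path} with $k=2\log\Delta+2$ and $\mathcal M=2^{O(\Delta)}$. Moreover, $(3+\log\nu)^k=2^{O(\Delta)}$.
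\end{lemma}
\begin{proof}
Sums and products below are over $D=1,2,4,\dots,\Delta$. We use $\sum_DD\log(2\Delta/D)=O(\Delta)$ and $\log^2\Delta=O(\Delta)$. We have $|\mathcal G_D|\leq2^{O(D)}\Delta$. For each $D$, a state holds at most two sketches and two elements of $\mathcal G_D$. So the number of possible claims is
\[
\prod_D(2\Delta/D)^{O(D)}\Delta^2=2^{O(\Delta)} .
\]
A window has at most $m+\Delta=2^{O(\Delta)}$ layers, which gives the bound on $\nu$. For each $D$, a state lies in the regions of at most one sketch test and one count test. By Lemma~\ref{lem:sketch}, the product of their ranges is $(2\Delta/D)^{O(D)}\Delta^2$, so the same calculation bounds $\mathcal M$. The last claim follows from $\log\nu=O(\Delta^2)$.
\qed\end{proof}

\begin{theorem}\label{thm:complete}
If $\opt\leq T$, then there is a complete path whose part in every window is a witness.
\end{theorem}
\begin{proof}
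Label the path by the reference selection.

\paragraph*{Choosing the claims.}
For packet $b$ take the sketch that Lemma~\ref{lem:sketch}b) provides for $x^b$. Its sketch test is passed. Write $D=D(b)$ and $\xi=\xi_D$. For $\beta\in A_b$ in increasing order, let $\tilde W_{b\beta}$ be the least number of the form $\xi(1+\xi)^t$ that is at least $(1+\xi)(\tilde W_{b,\beta-1}+J_{b\beta})$. By induction on $\beta$, and since $(1+\xi)^{2D}\leq1+4D\xi$,
\begin{equation}\label{eq:W}
\tilde W_{b\beta}\leq(1+\xi)^{2D}(\xi+W_{b\beta})\leq(1+16^{-D})W_{b\beta}+16^{-D}.
\end{equation}
This is at most $2n$, so $\tilde W_{b\beta}\in\mathcal G_D$. The count test is passed, because in its notation $y+J_{b\beta}\leq y'/(1+\xi)\leq y'-2\eta$.

\paragraph*{Checking the arcs.}
The counter never exceeds $n$. Lemma~\ref{lem:packets}, Lemma~\ref{lem:sketch}b), \eqref{eq:W}, and $\sum_D16^{-D}<1$ give the first inequality below, and \eqref{eq:reserve} and \eqref{eq:KZY} give the second:
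\[
\tilde Z_\beta<Z_\beta+\sum_{i:\,a_i\leq\beta}\sigma_\beta(c^i)+1\leq K_\beta+Y_\beta-n_\beta+1 .
\]
Hence the debt $\omega_\beta$ is at most $Y_\beta\leq n$ when it is created. The machines of the next $\kappa$ stages reduce it to zero. So all the required arcs exist.

\paragraph*{Checking \eqref{eq:witness}.}
The weights in any one coordinate have a common sign. So a sketch test of length $D$ that is met contributes at most $(D/\Delta)^2/4$. In one window the path meets at most $\Delta/D$ of these, for a total of at most $\sum_DD/(4\Delta)\leq1/2$. A count test has $J_{b\beta}/\eta\leq4/\xi_D$, so it contributes at most $1/(2\Delta^2)$. The path meets at most $\Delta(\log\Delta+1)\leq\Delta^2$ count tests in one window.
\qed\end{proof}

\subsection{Converting a path into the output of the scheme}
\begin{theorem}\label{thm:sound}
If a complete path nearly passes every test it meets, then its selection is covering.
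\end{theorem}
\begin{proof}
Fix $\beta\in[0,\ell^*]$. The sketch tests and Lemma~\ref{lem:sketch}a) give $R_\beta(x^b)\leq\tilde R^b_\beta$ whenever $\beta\in\Gamma_b$. Adding the inequalities $J_{b\alpha}<\tilde W_{b\alpha}-\tilde W_{b,\alpha-1}$ of the count tests gives $W_{b\beta}\leq\tilde W_{b\beta}$ whenever $\beta\in A_b$. By Lemma~\ref{lem:packets} and integrality, $Z_\beta\leq\lfloor\tilde Z_\beta\rfloor$. The debt $\omega_\beta$ is zero at the end of stage $\beta+\kappa$, so $Y_\beta\geq n_\beta+Z_\beta-K_\beta$. Now apply \eqref{eq:KZY}.
\qed\end{proof}

\begin{theorem}\label{thm:main}
For every constant $\Lambda$, problem \sur\ has a deterministic PTAS. More precisely, for rules satisfying (R1)--(R3), a schedule of makespan at most $(1+\eps)^2(1+8\Lambda\eps)\opt$ can be found in time $(nm/\eps)^{O(\eps^{-1}\log\eps^{-1})}$ times a polynomial in the input length.
\end{theorem}
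\begin{proof}
For each guess $T$ we compute the lists and the state graph. In each window we apply Lemma~\ref{lem:path} to every pair of a state in the first layer and a state in the last layer. We then search for a complete path made of the returned paths and of stage arcs between windows. This is a reachability problem.

Every region lies within one window, so any complete path found nearly passes all the tests it meets. Theorem~\ref{thm:sound} and Lemmas~\ref{lem:cover} and~\ref{lem:lists} turn it into a schedule of makespan at most $(1+\eps)(1+8\Lambda\eps)T$. If $\opt\leq T$, then Theorem~\ref{thm:complete} provides a witness in every window, with endpoints joined by stage arcs, so the search succeeds. We output the schedule of the smallest successful guess, which is at most $(1+\eps)\opt$.

The running time follows from Lemmas~\ref{lem:lists}, \ref{lem:path} and~\ref{lem:size}, since $\Delta=O(\eps^{-1}\log(nm/\eps))$ and $\kappa=O(\eps^{-1}\log\eps^{-1})$.
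\qed\end{proof}

\section{An algorithm for paths with tests}\label{sec:path}
\paragraph*{Overview.}
We prove Lemma~\ref{lem:path}. We build paths by repeated doubling, and keep a short list for each pair of endpoints. A partial path is judged in a \emph{context}, a vector that stands for the rest of the path, by a potential that is infinite when a constraint is violated. Contexts must be rounded, and the rounding has to become finer as the paths become shorter. However, a short path has noticeable weight in few coordinates, and a bounded potential leaves few coordinates close to violation. Only these coordinates need additional digits.

\subsection{Preprocessing}
Let $\mu(e)=\sum_B\|w_B(e)\|_B$, and delete the arcs with $\mu(e)>1$. Subdivide each remaining arc $e$ into $1+\lfloor\nu\mu(e)\rfloor$ arcs that share its weights equally. The new vertices belong to a region if and only if both ends of $e$ do. This preserves the defining property of regions, and a witness now has at most $2\nu$ arcs.

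Add a source with an arc to the first given vertex, and a sink with an arc from the second. Put a loop at the sink. These arcs have zero weights, and the source and the sink lie in no region. Choose $H$ with $4\nu\leq2^H<8\nu$. A witness extends to a walk $P^*$ of exactly $2^H$ arcs from the source to the sink.

A walk has \emph{level} $h$ if it has $2^{H-h}$ arcs. Every arc now has $\mu(e)\leq1/\nu$, so every walk $Q$ of level $h$ satisfies
\begin{equation}\label{eq:mass}
\|w_B(Q)\|_B\leq8\cdot2^{-h}\qquad\text{for all }B .
\end{equation}

\subsection{Contexts}
In this subsection we fix a test and omit the index $B$. Define the \emph{potential}
\[
\Psi(x)=\frac1d\sum_{\ell=1}^d\frac1{x_\ell}\quad\text{if }x>0,\qquad\Psi(x)=\infty\quad\text{otherwise.}
\]
Let $\theta_h=2^{-\lfloor h/5\rfloor}$ and $S_h=\sum_{j=0}^h\theta_j^{1/3}$. Then $2^{-h}\leq\theta_h^5$, $\sum_{j\geq1}\theta_j=9$, and $1\leq S_h\leq25$. Define vectors $\rho_h$ and $o_h$ by $\rho_{h\ell}=\theta_h^4/(16M_\ell)$ and $o_h=\sum_{j=1}^h\rho_j$. They satisfy $0\leq o_h\leq\one/2$. We use the constants $C_1=150\cdot25$ and $C_2=2C_1+217$.

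A rational number is \emph{dyadic} if its denominator $\den(\cdot)$ in lowest terms is a power of two. For a dyadic vector $z$ let
\[
\cost(z)=\|z\|+\frac1d\sum_{\ell:\,z_\ell\neq0}\frac{\den(z_\ell)^{1/6}}{M_\ell^3}.
\]
The cost is subadditive, because the denominator of a sum of dyadic numbers is at most the larger of their denominators.

\begin{lemma}\label{lem:count}
We can list a set $\mathcal Z$ of $(\prod_\ell M_\ell)^{O(1)}$ vectors that contains every dyadic $z$ with $\cost(z)\leq25C_2$.
\end{lemma}
\begin{proof}
Let $k_\ell$ be the least positive integer that is at least the contribution of coordinate $\ell$ to $d\cdot\cost(z)$. Then $\sum_\ell k_\ell=O(d)$. So there are $2^{O(d)}$ sequences $(k_\ell)$, and each has $\prod_\ell k_\ell=2^{O(d)}$. Given $k_\ell$, we have $|z_\ell|\leq k_\ell M_\ell$ and $\den(z_\ell)\leq k_\ell^6M_\ell^{18}$. This leaves at most $3k_\ell^7M_\ell^{19}$ values for $z_\ell$. Finally, $2^d\leq\prod_\ell M_\ell$.
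\qed\end{proof}

The \emph{contexts} of level $h$ are the vectors $z-o_h$ with $z\in\mathcal Z$. The next lemma replaces the weight $y$ of a walk by a slightly smaller vector $z-\rho_h$, where $z$ has low cost.

\begin{lemma}\label{lem:round}
Let $h\geq1$, $\|y\|\leq8\cdot2^{-h}$, and $\Psi(x)\leq C_1$. There is a dyadic vector $z$ with $\cost(z)\leq C_2\theta_h^{1/3}$ such that $\delta=y+\rho_h-z$ satisfies
\begin{enumerate}
\item $\Psi(x-\delta)\leq\Psi(x)+\theta_h$, and
\item $\Psi(x')-\Psi(x)\leq\Psi(x'-\delta)-\Psi(x-\delta)+\theta_h\|x'-x\|$ for every $x'>\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Omit the index $h$, and let $u_\ell=\theta\min\{x_\ell,\theta\}^3/(8M_\ell)$. Then $u_\ell\leq2\rho_\ell$, with equality if $x_\ell\geq\theta$. If $x_\ell\geq\theta$ and $|y_\ell|\leq\rho_\ell$, set $z_\ell=0$. Otherwise, obtain $z_\ell$ by rounding $y_\ell+\rho_\ell$ down to a multiple of the largest power of two not exceeding $u_\ell$. In both cases,
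\[
0\leq\delta_\ell\leq u_\ell,\qquad|z_\ell|\leq|y_\ell|+\rho_\ell,\qquad\den(z_\ell)\leq2/u_\ell .
\]

We first bound the cost. We have $\|z\|\leq8\theta^5+\theta^4\leq9\theta^{1/3}$. If $x_\ell<\theta$, then
\[
\den(z_\ell)^{1/6}M_\ell^{-3}\leq2\theta^{-1/6}x_\ell^{-1/2}\leq2\theta^{1/3}/x_\ell ,
\]
so these coordinates add at most $2C_1\theta^{1/3}$. Every other coordinate with $z_\ell\neq0$ has $|y_\ell|>\rho_\ell$ and $\den(z_\ell)\leq1/\rho_\ell$. For such a coordinate,
\[
\den(z_\ell)^{1/6}M_\ell^{-3}\leq|y_\ell|\,\rho_\ell^{-7/6}M_\ell^{-3}\leq26\,\theta^{-14/3}|y_\ell|/M_\ell .
\]
Since $\|y\|\leq8\theta^5$, these coordinates add at most $208\theta^{1/3}$. The total is at most $C_2\theta^{1/3}$.

Now let $f_\ell(s)=1/(s-\delta_\ell)-1/s$, so that $\Psi(x-\delta)-\Psi(x)=\frac1d\sum_\ell f_\ell(x_\ell)$. Since $\delta_\ell\leq x_\ell/2$, we have $f_\ell(x_\ell)\leq2\delta_\ell/x_\ell^2\leq\theta$, which proves a). The function $f_\ell$ is convex for $s>\delta_\ell$, and $|f_\ell'(x_\ell)|\leq8\delta_\ell/x_\ell^3\leq\theta/M_\ell$. Hence $f_\ell(x_\ell)-f_\ell(x'_\ell)\leq\theta|x'_\ell-x_\ell|/M_\ell$. Averaging over $\ell$ proves b).
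\qed\end{proof}

\subsection{The dynamic program}
Let $\mathcal O(u,v)$ be the set of tests whose region contains $u$ or $v$. A walk from $u$ to $v$ is \emph{valid} if it nearly passes every test outside $\mathcal O(u,v)$ that it meets. For $h=H,\dots,0$ and all $u,v$, we compute a list $\mathcal L_h(u,v)$ of valid walks of level $h$ from $u$ to $v$.

The list $\mathcal L_H(u,v)$ contains all arcs from $u$ to $v$. For $h<H$, the \emph{candidates} are the valid walks $Q_1Q_2$ with $Q_1\in\mathcal L_{h+1}(u,s)$ and $Q_2\in\mathcal L_{h+1}(s,v)$ for some vertex $s$. For every tuple $(r_B)_{B\in\mathcal O(u,v)}$ of contexts of level $h$, we do the following. We take the candidates $Q$ with $\Psi(r_B+w_B(Q))\leq2C_1$ for all $B\in\mathcal O(u,v)$, and group them by the vector
\[
\Bigl(\bigl\lfloor H2^h\,\Psi(r_B+w_B(Q))\bigr\rfloor\Bigr)_{B\in\mathcal O(u,v)} .
\]
We add one candidate from each group to $\mathcal L_h(u,v)$.

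\begin{lemma}\label{lem:listsize}
For $h<H$, every list $\mathcal L_h(u,v)$ has at most $H^{2k}\mathcal M^{O(1)}$ walks.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count} there are $\mathcal M^{O(1)}$ tuples of contexts. Fix one, and a test $B\in\mathcal O(u,v)$. A vector of potential at most $2C_1$ has all coordinates at least $1/(2C_1d_B)$. By \eqref{eq:mass}, the potentials of two of the grouped candidates thus differ by at most $(2C_1d_B)^2\cdot16\cdot2^{-h}\max_\ell M_{B\ell}$. So the entry for $B$ takes at most $H(\prod_\ell M_{B\ell})^{O(1)}$ values. Multiply over the at most $2k$ tests.
\qed\end{proof}

For a test $B$ and a walk $P$ of level $h$, call $r$ \emph{good for} $P$ if $r=z-o_h$ for a dyadic $z$, and
\[
\cost(z)\leq C_2S_h,\qquad\Psi(r+w_B(P))\leq150S_h .
\]
Such an $r$ is a context of level $h$. Let $E_h=2^{-h}\sum_{j=h+1}^H(16\theta_j+1/H)$, and note that $E_h\leq145\cdot2^{-h}$.

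\begin{lemma}\label{lem:induction}
Let $P$ be a subwalk of $P^*$ of level $h$ from $u$ to $v$. For every $B\in\mathcal O(u,v)$ let $r_B$ be good for $P$. Then some $Q\in\mathcal L_h(u,v)$ satisfies
\[
\Psi(r_B+w_B(Q))\leq\Psi(r_B+w_B(P))+E_h\qquad\text{for all }B\in\mathcal O(u,v).
\]
\end{lemma}
\begin{proof}
We use downward induction on $h$. For $h=H$ take $Q=P$. For $h<H$, split $P$ into halves $P_1$ and $P_2$ at a vertex $s$. Write $\theta=\theta_{h+1}$ and $E'=E_{h+1}+16\theta\,2^{-h-1}$. Then $E_h=2E'+2^{-h}/H$ and $E'\leq145\theta$.

Call a test \emph{active} if its region contains $u$, $s$ or $v$. Call it \emph{new} if its region contains $s$ but neither $u$ nor $v$. For a new test, $P^*$ visits the region only within $P$, so $w_B(P)\geq t_B$. We give it the context $r_B=\one-t_B-o_h$. This is good for $P$, since $\cost(\one-t_B)\leq2$ and $r_B+w_B(P)\geq\one/2$. Every active test now has a good context, and we put $x_B=r_B+w_B(P)$.

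\paragraph*{Replacing the first half.}
For $B\in\mathcal O(u,s)$, apply Lemma~\ref{lem:round} at level $h+1$ to $y=w_B(P_2)$ and $x=x_B$. With the resulting $z$ and $\delta$, let
\[
r'_B=r_B+z-\rho_{h+1}=r_B+w_B(P_2)-\delta .
\]
Then $r'_B+w_B(P_1)=x_B-\delta$. By subadditivity of the cost and Lemma~\ref{lem:round}a), $r'_B$ is good for $P_1$. The induction hypothesis gives one walk $Q_1\in\mathcal L_{h+1}(u,s)$ for all these tests. Put $x'_B=r_B+w_B(Q_1)+w_B(P_2)$. Then $\Psi(x'_B-\delta)\leq\Psi(x_B-\delta)+E_{h+1}$, and in particular $x'_B>\delta$. Lemma~\ref{lem:round}b) and \eqref{eq:mass} give
\begin{equation}\label{eq:half}
\Psi(x'_B)\leq\Psi(x_B)+E' .
\end{equation}
The region of an active test outside $\mathcal O(u,s)$ contains $v$ but not $s$. No walk from $u$ to $s$ meets such a test, since extending it by $P_2$ would force $s$ into the region. So $x'_B=x_B$, and \eqref{eq:half} holds for all active tests.

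\paragraph*{Replacing the second half.}
For $B\in\mathcal O(s,v)$, inequality \eqref{eq:half} gives $\Psi(x'_B)+\theta\leq150S_h+146\theta\leq150S_{h+1}\leq C_1$. So we may apply Lemma~\ref{lem:round} to $y=w_B(Q_1)$ and $x=x'_B$, and the resulting context $r_B+z-\rho_{h+1}$ is good for $P_2$. As before, we obtain $Q_2\in\mathcal L_{h+1}(s,v)$ with
\begin{equation}\label{eq:both}
\Psi(r_B+w_B(Q_1Q_2))\leq\Psi(x'_B)+E'\leq\Psi(x_B)+2E' .
\end{equation}
This also holds for the remaining active tests, since no walk from $s$ to $v$ meets them.

\paragraph*{Selecting a listed walk.}
We check that $Q_1Q_2$ is valid. Let $B\notin\mathcal O(u,v)$ be a test that it meets. If $B$ is new, the potential in \eqref{eq:both} is finite, so $w_B(Q_1Q_2)>-r_B\geq t_B-\one$. Otherwise the region contains none of $u,s,v$. Then exactly one of $Q_1$ and $Q_2$ meets $B$, and that walk nearly passes $B$ because it is valid.

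Thus $Q_1Q_2$ is a candidate, and its potentials are at most $C_1+145\leq2C_1$. The walk kept from its group has potentials larger by at most $2^{-h}/H$. Together with \eqref{eq:both}, this proves the claim.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:path}]
By Lemma~\ref{lem:listsize}, all lists are computed within the stated time. The source and the sink lie in no region. So every walk in their list of level $0$ nearly passes all the tests it meets, and so does the corresponding path of $G$. If a witness exists, Lemma~\ref{lem:induction} with $P=P^*$ shows that this list is not empty.
\qed\end{proof}

\section{No EPTAS for \sur}\label{sec:lower}
We hide one good schedule in a rule that otherwise describes a machine which is unavailable during a fixed short period.

\begin{theorem}\label{thm:lower}
Let $K\geq64$ be an integer. Consider a deterministic algorithm for \sur\ with approximation ratio less than $1+1/(12K)$. For infinitely many $n$, it makes at least
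\[
\tfrac12\bigl(n/(4K)\bigr)^{\frac12\log K-3}-2
\]
oracle calls on some instance with $n$ jobs. This holds for two unit speed machines with a common rule, $\Lambda=1$, and an exact oracle. In particular, \sur\ has no deterministic EPTAS in the oracle model.
\end{theorem}
\begin{proof}
Let $\delta=1/(12K)$ and let $D$ be even. For each $\ell\in[1,D]$ create $2K2^\ell$ jobs of size $y_\ell=2^{-\ell}/(KD)$. The total size is $2$, and $n\leq4K2^D$. For an integer vector $x\in[0,2K]^D$ with $\sum_\ell x_\ell=KD$, let $A_x$ consist of $x_\ell2^\ell$ jobs of size $y_\ell$ for each $\ell$. Both $A_x$ and its complement $A_{2K\one-x}$ have total size $1$.

There are at least $K^{D/2}$ such vectors $x$, as we see by pairing the coordinates. At most $2^D\binom{2D}{D}\leq8^D$ of them are within $\ell_1$-distance $D$ of a given one. So we can greedily choose a set $\mathcal X$ of at least $(\sqrt K/8)^D$ of them with pairwise distances at least $D$.

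Identify a multiset with its non-increasing list of sizes, padded with zeros. Let $e_\ell$ be the difference between the numbers of jobs of size at least $y_\ell$ in $A_x$ and in $A_{x'}$, with $e_0=0$. For distinct $x,x'\in\mathcal X$,
\[
\|A_x-A_{x'}\|_1\geq\frac12\sum_\ell y_\ell|e_\ell|\geq\frac13\sum_\ell y_\ell|e_\ell-e_{\ell-1}|=\frac{\|x-x'\|_1}{3KD}\geq4\delta .
\]
The same bound holds for the complements.

For non-empty $S$ define
\[
F^0(S)=\min\bigl\{p(S)+\delta,\ \max\{p(S),1+\delta\}\bigr\},\qquad \Phi_A(S)=\sum_t\max\{S_t,A_t\},
\]
and let $F^x=\min\{F^0,\Phi_{A_x},\Phi_{A_{2K\one-x}}\}$. All of these are zero on the empty set. They satisfy (R1)--(R3) with $\Lambda=1$, since these conditions are preserved under taking minima. Under $F^x$ the optimal makespan is $1$, whereas under $F^0$ every schedule has makespan at least $1+\delta$.

If $p(A)=1$, then $\Phi_A(S)=p(S)+\sum_t(A_t-S_t)^+=1+\sum_t(S_t-A_t)^+$. So $\Phi_A(S)<F^0(S)$ forces both sums below $\delta$, and hence $\|S-A\|_1<2\delta$. It follows that each multiset $S$ has $F^x(S)\neq F^0(S)$ for at most two vectors $x\in\mathcal X$.

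Run the algorithm with the rule $F^0$, and suppose that it makes fewer than $|\mathcal X|/2-2$ calls. Then some $F^x$ agrees with $F^0$ on all the queries and on the two job sets of the output. With the rule $F^x$ the algorithm returns the same schedule, whose makespan is at least $(1+\delta)\opt$. This is a contradiction, and the theorem follows from $|\mathcal X|\geq(2^D)^{\frac12\log K-3}$.
\qed\end{proof}

\end{document}
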